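\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fx}{\mathbb{F}}
\newcommand{\Wd}{\mathcal{W}_2}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ms}{\mathcal{M}}
\newcommand{\Hs}{\mathcal{H}_m^1}
\newcommand{\Qn}{\mathcal{Q}(\nu)}
\newcommand{\lc}{\langle}
\newcommand{\rc}{\rangle}
\newcommand{\Afg}{{\bf(A$_{\varepsilon,f,\rho}$)}}
\newcommand{\Atheta}{{\bf(A$_{\Theta}$)}}
\newcommand{\Anu}{{\bf(A$_{\nu}$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Pathwise Proof of the Large Sample Limit\\ in Mean-Field Stochastic Optimization}
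\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a sampled optimization problem in which $N$ interacting diffusions share a single control. Bo, Capponi and Liao proved that its optimal values and relaxed minimizers converge to those of a limiting problem. We give a short proof of their theorem under the same assumptions. Tanaka's pathwise argument bounds the sampling error by a function of the data and the noise alone, and no control can alter the law of that function. As a result, the square roots of the objective functionals converge uniformly over all relaxed controls, and the theorem follows by the direct method. The proof needs neither tightness of the state laws nor any analysis of the Fokker-Planck-Kolmogorov (FPK) equation.
\end{abstract}

\section{Introduction}

We consider $N$ samples which are steered by one common control $\theta$ and interact through an empirical average. For $i=1,\ldots,N$ and $t\in[0,T]$, the $\R^d$-valued state of the $i$-th sample solves
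\begin{align}\label{eq:model}
X^{\theta,i}(t)=X^i(0)+\int_0^tf\Big(s,\theta(s),X^{\theta,i}(s),\frac1N\sum_{j=1}^N\rho(X^{\theta,j}(s))\Big)ds+\varepsilon^iW^i(t).
\end{align}
Here $\varepsilon^i\in\R^{d\times p}$, and the $W^i$ are independent $p$-dimensional Brownian motions. Each sample carries a label $Y^i(0)\in\R^d$. Given $\alpha,\lambda_1,\lambda_2>0$ and $\beta\geq0$, the controller minimizes
\begin{align}\label{eq:cost}
J_N=\Ex\bigg[\frac1N\sum_{i=1}^N\Big(\alpha|X^{\theta,i}(T)-Y^i(0)|^2+\beta\int_0^T|X^{\theta,i}(t)-Y^i(0)|^2dt\Big)+\int_0^T\big(\lambda_1|\theta|^2+\lambda_2|\theta'|^2\big)dt\bigg]
\end{align}
over relaxed controls, that is, over joint laws $Q$ of the data, the noise and $\theta$. \cite{BCL} introduced this problem as a model for training a deep residual network with noise injection and batch normalization. Their main theorem (Theorem~5.1 there) concerns a limiting functional $J$. It asserts that $J$ attains its minimum, that $\inf J_N\to\min J$, and that every limit point of minimizers of $J_N$ minimizes $J$.

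The original proof first shows that the laws of the empirical measure flows are tight. It identifies their limit points by a martingale argument, and then verifies the hypotheses of the uniqueness theorem of \cite{Manita} for nonlinear FPK equations. Finally, it obtains the $\Gamma$-convergence of $J_N$ with the help of the gluing lemma and Skorokhod's representation.

Our {\it contribution} is a proof of the full theorem which omits all of these steps. We replace them by the estimate
\begin{align}\label{eq:intro}
\sup_{Q}\Big|\sqrt{J_N(Q)}-\sqrt{J(Q)}\Big|\leq C\,\Ex\big[\Wd^2(\pi_N,\pi_*)\big]^{1/2}\to0,\qquad N\to\infty.
\end{align}
In it, $\Wd$ is the quadratic Wasserstein distance, $\pi_N$ is the empirical measure of the {\it uncontrolled} inputs $(\varepsilon^i,Y^i(0),X^i(0)+\varepsilon^iW^i)$, and $\pi_*$ is the limit of $\pi_N$.

The argument rests on three observations. First, the empirical flow is a deterministic Lipschitz function of $(\theta,\pi_N)$, by Gronwall's inequality. We may therefore compare the sampled and the limiting systems along the same realization of $\theta$, and the dependence of $\theta$ on the noise causes no difficulty. Second, the square root of the cost is an $L^2$-norm, so that \eqref{eq:intro} comes from the triangle inequality and a law of large numbers for $\pi_N$. Third, lower semicontinuity is preserved by uniform limits. Hence $J$ inherits it from $J_N$, even though the limiting data distribution is only a measurable function of the data.\\

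\noindent{\bf Connections to Earlier Work.} The individual tools are known, and only their combination into a proof of this theorem is ours. Viewing a particle system with additive noise as a McKean-Vlasov equation driven by the empirical law of its inputs is an idea of \cite{Tanaka}; for noiseless systems, see \cite{Dobrushin}. \cite{CDFM} develop this idea systematically, including for heterogeneous inputs. Our Lemma~\ref{lem:stability} is their stability theorem (Theorem~7 in the arXiv version) with a control parameter added, and we prove it in full. In a model without noise or interaction, \citet[Proposition~1]{EHanLi} show that the cost is Lipschitz in the data law uniformly in the control, and transfer this property to the value function. Lemma~\ref{lem:lln} follows the argument of \cite{Varadarajan}; see \cite{Wellner} for samples which are not identically distributed. Lemma~\ref{lem:compact} is the compactification method of \cite{ElKaroui}, and condenses the one step that we retain from \cite{BCL}.

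Other studies prove limit theorems for related models. \cite{FLOS} use $\Gamma$-convergence for deterministic multi-agent systems. \cite{LMMZ} treat a shared control with purely common noise and smooth coefficients, and obtain convergence rates from regularity estimates for the Hamilton-Jacobi-Bellman equation. \cite{BouchardTan} use finite population problems with a shared control to approximate mean-field problems whose controls are adapted to a common noise. We are not aware of an earlier proof of the theorem of \cite{BCL} other than the original one.\\

Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:finite} derives the pathwise representation and solves the finite sample problem. Section~\ref{sec:limit} proves \eqref{eq:intro}, and Section~\ref{sec:main} deduces the main theorem. Section~\ref{sec:conclusion} contains final remarks. The Appendix, which the proof does not use, recovers the FPK description of the limit.

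\section{The Sampled Problem and its Relaxed Formulation}\label{sec:setup}

\subsection{Assumptions and Notation}

We write $\Cs_d:=C([0,T];\R^d)$, with uniform norm $\|\cdot\|_T$, and $\lc\mu,g\rc:=\int g\,d\mu$. Matrices carry the Euclidean norm. The Wiener measure on $\Cs_p$ is denoted by $\gamma$. For a fixed $K>0$, the data $\zeta^i:=(X^i(0),Y^i(0))$ lie in $\Xi_K:=[-K,K]^{2d}$, and the sequence $\zeta=(\zeta^i)_{i\geq1}$ has a prescribed law $\nu$. We put
\[
e^i:=(\varepsilon^i,Y^i(0),X^i(0))\in E:=\R^{d\times p}\times\R^d\times\R^d,
\]
and denote a generic point of $E$ by $e=(\varepsilon,y,x)$. For a complete separable metric space $M$, let $(\Pt(M),\Wd)$ be the quadratic Wasserstein space over $M$, which is again complete and separable.

The hypotheses are those of \cite{BCL}, where the measurability of $f$ and the condition $\Theta\neq\emptyset$ are implicit.
\begin{itemize}
\item[\Afg] We have $|\varepsilon^i|\leq K$ for all $i$, and $\rho:\R^d\to\R^q$ is Lipschitz with constant $[\rho]_{\rm Lip}$. The function $f:[0,T]\times\R^m\times\R^d\times\R^q\to\R^d$ is Borel, $f(\cdot,0,0,0)$ is continuous, and
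\[
|f(t,\theta,x,\eta)-f(t,\hat\theta,\hat x,\hat\eta)|\leq[f]_{\rm Lip}\big(|\theta-\hat\theta|+|x-\hat x|+|\eta-\hat\eta|\big).
\]
\item[\Atheta] The set $\Theta\subset\R^m$ of control values is nonempty and compact.
\item[\Anu] There is a measurable map $I_*:\Xi_K^{\N}\to\Pt(E)$ such that $I_N(\zeta):=\frac1N\sum_{i=1}^N\delta_{e^i}$ converges to $I_*(\zeta)$ in $\Wd$ for $\nu$-a.e.\ $\zeta$.
\end{itemize}
Thus $\Theta$ may be non-convex, the data may be dependent, and $I_*$ may be random. Assumptions {\Afg} and {\Atheta} are in force throughout.

We use the following textbook facts on a complete separable metric space $M$.
\begin{itemize}
\item[(F1)] Convergence $\mu_n\to\mu$ in $\Pt(M)$ is equivalent to weak convergence together with convergence of second moments. It implies $\lc\mu_n,g\rc\to\lc\mu,g\rc$ for every continuous $g$ of at most quadratic growth \citep[Definition~6.8 and Theorem~6.9]{Villani}.
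\item[(F2)] There is a countable family of bounded continuous functions on $M$ such that $\lc\mu_n,g\rc\to\lc\mu,g\rc$ for all $g$ in the family implies weak convergence of the probability measures $\mu_n$ to $\mu$ \citep[Theorem~II.6.6]{Parthasarathy}.
\item[(F3)] If $g:M\to[0,\infty]$ is lower semicontinuous (l.s.c.), then $\mu\mapsto\lc\mu,g\rc$ is l.s.c.\ for weak convergence (portmanteau theorem).
\end{itemize}

\subsection{Relaxed Controls and Objective Functionals}

Let $\Cs_\Theta:=C([0,T];\Theta)$ and $\Hs:=W^{1,2}((0,T);\R^m)$. For $\theta\in\Cs_\Theta$, set
\[
R(\theta):=\int_0^T\big(\lambda_1|\theta(t)|^2+\lambda_2|\theta'(t)|^2\big)dt\quad\text{if }\theta\in\Hs,\qquad R(\theta):=+\infty\quad\text{otherwise}.
\]
The canonical space is $\Omega:=\Xi_K^{\N}\times\Cs_p^{\N}\times\Cs_\Theta$, with coordinates $\omega=(\zeta,W,\theta)$ and metric
\[
d_\infty(\omega,\hat\omega):=\sum_{i\geq1}2^{-i}\bigg(\frac{|\zeta^i-\hat\zeta^i|}{1+|\zeta^i-\hat\zeta^i|}+\frac{\|W^i-\hat W^i\|_T}{1+\|W^i-\hat W^i\|_T}\bigg)+\|\theta-\hat\theta\|_T.
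\]
It is complete, separable and bounded. By (F1), $\Wd$ metrizes the weak convergence of probability measures on $\Omega$. Let $\Fx$ be the completed filtration generated by $A_t:=(\zeta,W(\cdot\wedge t),\theta(\cdot\wedge t))$, $t\in[0,T]$.

\begin{definition}\label{def:relaxed}
A relaxed control is a probability measure $Q$ on $\Omega$ under which {\rm(i)} $\zeta$ has law $\nu$; {\rm(ii)} the $W^i$ are independent $\Fx$-Wiener processes; and {\rm(iii)} $\Ex^Q[R(\theta)]<\infty$. The set of relaxed controls, equipped with $\Wd$, is denoted by $\Qn$.
\end{definition}

\cite{BCL} take $(\Hs,\|\cdot\|_T)$ as the last factor of $\Omega$ and require $\theta$ to be $\Theta$-valued. In both formulations the relaxed controls are carried by $\{\theta\in\Hs\cap\Cs_\Theta\}$, so the metric space $\Qn$ is the same. Conditions (i) and (ii) amount to\footnote{This remains true if (ii) only asks that the $W^i$ be independent and that each separately be an $\Fx$-Wiener process. Their covariations then vanish, and L\'evy's characterization applies to $(W^1,\ldots,W^n)$ for every $n$.}
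\begin{gather}
Q\circ(\zeta,W)^{-1}=P:=\nu\otimes\gamma^{\otimes\N},\label{eq:marginal}\\
A_t\ \text{ and }\ B_t:=W(\cdot\vee t)-W(t)\ \text{ are independent under $Q$, for all }t\in[0,T].\label{eq:indep}
\end{gather}
The set $\Qn$ is nonempty, as it contains $P\otimes\delta_{\theta_0}$ for any constant path $\theta_0\in\Cs_\Theta$.

Let $\Ms:=C([0,T];\Pt(E))$, with metric $d_{\Ms}(\mu,\hat\mu):=\sup_t\Wd(\mu(t),\hat\mu(t))$. Define the empirical flow and the loss of a flow by
\[
\mu^N(t):=\frac1N\sum_{i=1}^N\delta_{(\varepsilon^i,Y^i(0),X^{\theta,i}(t))},\qquad
\Lambda(\mu):=\alpha\lc\mu(T),|x-y|^2\rc+\beta\int_0^T\lc\mu(t),|x-y|^2\rc dt.
\]
The sampled functional \eqref{eq:cost} and the limiting functional of \citet[Section~4.3]{BCL} are
\begin{align}
J_N(Q)&:=\Ex^Q\big[\Lambda(\mu^N)+R(\theta)\big],\label{eq:JN}\\
J(Q)&:=\lc\hat{\mathbb Q}^*,\Lambda\rc+\Ex^Q[R(\theta)],\qquad\text{where }\ \hat{\mathbb Q}^*:=\lim_{N\to\infty}Q\circ(\mu^N)^{-1}\ \text{ in }\Pt(\Ms).\label{eq:J}
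\end{align}
We do not assume that the limit in \eqref{eq:J} exists. This is part of Theorem~\ref{thm:uniform}.

\section{Pathwise Representation and Optimal Relaxed Solutions}\label{sec:finite}

This section expresses the empirical flow as a Lipschitz function of the control and of the empirical law of the inputs. Existence of minimizers for finite $N$ then follows.

\subsection{The Solution Map}

An {\it input} is a point $u=(\varepsilon,y,z)$ of the Banach space $S:=\R^{d\times p}\times\R^d\times\Cs_d$, normed by $|u|^2:=|\varepsilon|^2+|y|^2+\|z\|_T^2$. For a deterministic path $\theta\in\Cs_\Theta$ and $\pi\in\Pt(S)$, consider the following equation for a map $X:S\to\Cs_d$:
\begin{align}\label{eq:ode}
X(t,u)=z(t)+\int_0^tf\big(s,\theta(s),X(s,u),\lc\pi,\rho(X(s,\cdot))\rc\big)ds,\qquad t\in[0,T],\quad\pi\text{-a.e. }u.
\end{align}

\begin{lemma}\label{lem:stability}
Eq.~\eqref{eq:ode} has a unique solution $X^{\theta,\pi}\in L^2(\pi;\Cs_d)$. Let $\Psi(\theta,\pi)(t)$ be the law of $(\varepsilon,y,X^{\theta,\pi}(t,u))$ under $\pi$. Then $\Psi(\theta,\pi)\in\Ms$, and
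\begin{align}\label{eq:lip}
d_{\Ms}\big(\Psi(\theta,\pi),\Psi(\hat\theta,\hat\pi)\big)\leq C_1\big(\|\theta-\hat\theta\|_T+\Wd(\pi,\hat\pi)\big),
\end{align}
where $C_1:=(1+\kappa T)(1+\exp(\kappa T))$ and $\kappa:=[f]_{\rm Lip}(1+[\rho]_{\rm Lip})$.
\end{lemma}

\begin{proof}
Denote the right-hand side of \eqref{eq:ode} by $\Phi X$, and define $\hat\Phi$ likewise from $(\hat\theta,\hat\pi)$. Since $f$ and $\rho$ have linear growth, $\Phi$ maps $L^2(\pi;\Cs_d)$ into itself. Let $\chi(du,d\hat u)$ be a coupling of $\pi$ and $\hat\pi$. For $X\in L^2(\pi;\Cs_d)$ and $\hat X\in L^2(\hat\pi;\Cs_d)$, put
\[
a:=\|u-\hat u\|_{L^2(\chi)},\qquad D_t(X,\hat X):=\Big\|\sup_{s\leq t}|X(s,u)-\hat X(s,\hat u)|\Big\|_{L^2(\chi)}.
\]
We have $|\lc\pi,\rho(X(s,\cdot))\rc-\lc\hat\pi,\rho(\hat X(s,\cdot))\rc|\leq[\rho]_{\rm Lip}D_s(X,\hat X)$. Minkowski's inequality therefore gives
\begin{align}\label{eq:key}
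D_t(\Phi X,\hat\Phi\hat X)\leq a+\kappa T\|\theta-\hat\theta\|_T+\kappa\int_0^tD_s(X,\hat X)\,ds.
\end{align}

First take $(\hat\theta,\hat\pi)=(\theta,\pi)$ and the diagonal coupling, so that only the integral remains in \eqref{eq:key}. By iteration, $\Phi^n$ is Lipschitz with constant $(\kappa T)^n/n!$. This is less than one for large $n$, so $\Phi$ has a unique fixed point. By dominated convergence, $t\mapsto X^{\theta,\pi}(t,\cdot)$ is continuous in $L^2(\pi)$, and hence $\Psi(\theta,\pi)\in\Ms$.

Next apply \eqref{eq:key} to the two fixed points, with $\chi$ arbitrary. Gronwall's inequality yields
\[
D_T:=D_T(X^{\theta,\pi},X^{\hat\theta,\hat\pi})\leq\exp(\kappa T)\big(a+\kappa T\|\theta-\hat\theta\|_T\big).
\]
For each $t$, the measure $\chi$ induces a coupling of $\Psi(\theta,\pi)(t)$ and $\Psi(\hat\theta,\hat\pi)(t)$, which shows that their distance is at most $a+D_T$. Taking the infimum over $\chi$ proves \eqref{eq:lip}.
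\end{proof}

We now specialize to the inputs of the sampled system. For $e=(\varepsilon,y,x)\in E$ and $w\in\Cs_p$, let
\[
U(e,w):=(\varepsilon,y,x+\varepsilon w)\in S,\qquad U^i:=U(e^i,W^i),\qquad\pi_N:=\frac1N\sum_{i=1}^N\delta_{U^i}.
\]
Fix $\omega\in\Omega$. With $\pi=\pi_N$, Eq.~\eqref{eq:ode} evaluated at the atoms $U^1,\ldots,U^N$ is exactly the system \eqref{eq:model}. That system has Lipschitz coefficients and thus only one solution. Hence $X^{\theta,i}=X^{\theta,\pi_N}(\cdot,U^i)$, and we obtain Tanaka's identity
\begin{align}\label{eq:tanaka}
\mu^N=\Psi(\theta,\pi_N)\quad\text{at every point of }\Omega.
\end{align}

We record two elementary bounds. The map $U$ is linear in $e$, and $|U(e,w)|\leq(1+\|w\|_T)|e|$. Since the $e^i$ are uniformly bounded, Jensen's inequality gives
\begin{align}\label{eq:moment}
\sup_{N\geq1}\Ex^P\big[\Wd^4(\pi_N,\delta_0)\big]\leq\sup_{i\geq1}\Ex^P\big[|U^i|^4\big]<\infty.
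\end{align}
Next, $\sqrt{\Lambda(\mu)}$ is the norm of the function $t\mapsto\|x-y\|_{L^2(\mu(t))}$ in $L^2([0,T],\alpha\delta_T+\beta\,dt)$. By the triangle inequality under any coupling, $\|x-y\|_{L^2(\mu(t))}$ is $\sqrt2$-Lipschitz in $\mu(t)$ for $\Wd$. A second triangle inequality gives
\begin{align}\label{eq:loss}
\big|\sqrt{\Lambda(\mu)}-\sqrt{\Lambda(\hat\mu)}\big|\leq C_2\,d_{\Ms}(\mu,\hat\mu),\qquad C_2:=\sqrt{2(\alpha+\beta T)}.
\end{align}

\subsection{Existence of Minimizers}

The penalty on $\theta'$ provides all the compactness that we need.

\begin{lemma}\label{lem:compact}
Let $F:\Qn\to[0,\infty)$ be l.s.c., with $F(Q)\geq\Ex^Q[R(\theta)]$ for all $Q$. Then the sets $\{F\leq c\}$, $c\geq0$, are compact. In particular, $F$ attains its minimum.
\end{lemma}

\begin{proof}
We first check that $\{R\leq b\}$ is compact in $\Cs_\Theta$ for every $b>0$, which also shows that $R$ is l.s.c. If $R(\theta_k)\leq b$, then $|\theta_k(t)-\theta_k(s)|^2\leq b|t-s|/\lambda_2$. Along a subsequence, $\theta_k\to\theta$ uniformly by the Arzel\`a-Ascoli theorem, and $\theta_k'\to h$ weakly in $L^2$. Then $\theta(t)=\theta(0)+\int_0^th(s)ds$, and $R(\theta)\leq b$ because the $L^2$-norm is weakly l.s.c.

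Now let $F(Q_k)\leq c$ for all $k$. Then $Q_k(R(\theta)>b)\leq c/b$, and $(\zeta,W)$ has the fixed law $P$ under every $Q_k$. So $(Q_k)$ is tight, and by Prokhorov's theorem a subsequence converges weakly to some probability measure $Q$ on $\Omega$. This limit satisfies \eqref{eq:marginal}, and $\Ex^Q[R(\theta)]\leq c$ by (F3). The maps $A_t$ and $B_t$ are continuous on $\Omega$. Hence, for bounded continuous $g_1,g_2$, the identity
\[
\Ex^{Q_k}[g_1(A_t)g_2(B_t)]=\Ex^{Q_k}[g_1(A_t)]\,\Ex^{Q_k}[g_2(B_t)]
\]
passes to the limit, which gives \eqref{eq:indep}. Therefore $Q\in\Qn$, and $F(Q)\leq c$ by lower semicontinuity.
\end{proof}

\begin{proposition}\label{prop:finite}
Let $N\geq1$. For every $Q\in\Qn$, the law of $\mu^N$ belongs to $\Pt(\Ms)$. The functional $J_N$ is finite and l.s.c.\ on $\Qn$, and attains its minimum.
\end{proposition}

\begin{proof}
Fix $\theta_0\in\Cs_\Theta$. By \eqref{eq:lip} and \eqref{eq:tanaka}, $d_{\Ms}(\mu^N,\Psi(\theta_0,\delta_0))\leq C_1({\rm diam}\,\Theta+\Wd(\pi_N,\delta_0))$. This is square integrable by \eqref{eq:moment}, which proves the first claim, and $J_N(Q)<\infty$ follows from \eqref{eq:loss}. The map $\omega\mapsto(\theta,\pi_N)$ is continuous, so $\Lambda(\Psi(\theta,\pi_N))+R(\theta)$ is nonnegative and l.s.c.\ on $\Omega$. Thus $J_N$ is l.s.c.\ by (F3), and Lemma~\ref{lem:compact} applies.
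\end{proof}

\section{Uniform Limit of the Sampled Objective Functionals}\label{sec:limit}

In this section we identify $J$ and prove \eqref{eq:intro}. For $I\in\Pt(E)$, let $\Pi(I):=(I\otimes\gamma)\circ U^{-1}$. The map $\Pi:\Pt(E)\to\Pt(S)$ is Lipschitz, because $|U(e,w)-U(\hat e,w)|\leq(1+\|w\|_T)|e-\hat e|$. Under {\Anu}, we can thus define two random variables and a deterministic sequence by
\[
\pi_*:=\Pi(I_*(\zeta)),\qquad\mu_*:=\Psi(\theta,\pi_*),\qquad r_N:=\Ex^P\big[\Wd^2(\pi_N,\pi_*)\big]^{1/2}.
\]

\begin{theorem}\label{thm:uniform}
Assume {\Afg}, {\Atheta} and {\Anu}. For every $Q\in\Qn$, the limit in \eqref{eq:J} exists and equals $Q\circ\mu_*^{-1}$. Hence $J(Q)=\Ex^Q[\Lambda(\mu_*)+R(\theta)]<\infty$. Moreover,
\begin{align}\label{eq:uniform}
\sup_{Q\in\Qn}\Big|\sqrt{J_N(Q)}-\sqrt{J(Q)}\Big|\leq C_1C_2\,r_N\to0,\qquad N\to\infty.
\end{align}
\end{theorem}

The proof has two steps. We first establish a law of large numbers for the inputs, in which no control appears. We then pass it through the map $\Psi$.

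\begin{lemma}\label{lem:lln}
Under the assumptions of Theorem~\ref{thm:uniform}, each $r_N$ is finite and $r_N\to0$.
\end{lemma}

\begin{proof}
Fix $\zeta$ such that $I_N\to I_*$ in $\Pt(E)$. Let $g:S\to\R$ be either $|u|^2$ or a member of the countable family in (F2). By dominated convergence, $\bar g(e):=\int g(U(e,w))\gamma(dw)$ is continuous, and it has at most quadratic growth. Under $\gamma^{\otimes\N}$, the variables $g(U^i)$ are independent, with means $\bar g(e^i)$ and uniformly bounded variances. Kolmogorov's strong law and (F1) give, $\gamma^{\otimes\N}$-a.s.,
\[
\lc\pi_N,g\rc=\frac1N\sum_{i=1}^N\big(g(U^i)-\bar g(e^i)\big)+\lc I_N,\bar g\rc\longrightarrow\lc I_*,\bar g\rc=\lc\pi_*,g\rc.
\]
Only countably many $g$ are involved, so (F2) and (F1) imply $\Wd(\pi_N,\pi_*)\to0$, $\gamma^{\otimes\N}$-a.s. By {\Anu} and Fubini's theorem, this convergence holds $P$-a.s.

By Fatou's lemma, the bound \eqref{eq:moment} also holds for $\pi_*$. Hence $\Wd(\pi_N,\pi_*)$ is bounded in $L^4(P)$. Since it tends to zero a.s., it tends to zero in $L^2(P)$.
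\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:uniform}}]
The flows $\mu^N=\Psi(\theta,\pi_N)$ and $\mu_*=\Psi(\theta,\pi_*)$ use the same path $\theta$. Thus \eqref{eq:lip} gives $d_{\Ms}(\mu^N,\mu_*)\leq C_1\Wd(\pi_N,\pi_*)$ everywhere on $\Omega$. The right-hand side depends only on $(\zeta,W)$, which has law $P$ under every $Q\in\Qn$. Therefore
\[
\big\|d_{\Ms}(\mu^N,\mu_*)\big\|_{L^2(Q)}\leq C_1r_N,\qquad Q\in\Qn.
\]
By Proposition~\ref{prop:finite} and Lemma~\ref{lem:lln}, the law of $\mu_*$ lies in $\Pt(\Ms)$ and is the $\Wd$-limit of the laws of $\mu^N$. This gives the formula for $J(Q)$, which is finite by \eqref{eq:loss}.

Finally, $\sqrt{J_N(Q)}$ and $\sqrt{J(Q)}$ are the norms in $L^2(Q;\R^2)$ of $\big(\sqrt{\Lambda(\mu^N)},\sqrt{R(\theta)}\big)$ and $\big(\sqrt{\Lambda(\mu_*)},\sqrt{R(\theta)}\big)$. The triangle inequality and \eqref{eq:loss} yield
\[
\Big|\sqrt{J_N(Q)}-\sqrt{J(Q)}\Big|\leq\Big\|\sqrt{\Lambda(\mu^N)}-\sqrt{\Lambda(\mu_*)}\Big\|_{L^2(Q)}\leq C_1C_2\,r_N.\qedhere
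\]
\end{proof}

\section{Convergence of Optimal Values and Minimizers}\label{sec:main}

We can now prove Theorem~5.1 of \cite{BCL}. The statement below also includes the precompactness of the minimizers (their Lemma~5.3), and it allows approximate minimizers.

\begin{theorem}\label{thm:main}
Assume {\Afg}, {\Atheta} and {\Anu}. Then $J$ attains its minimum on $\Qn$, and
\begin{align}\label{eq:values}
\min_{Q\in\Qn}J_N(Q)\to\min_{Q\in\Qn}J(Q),\qquad N\to\infty.
\end{align}
Let $Q_N\in\Qn$ minimize $J_N$ or, more generally, satisfy $J_N(Q_N)-\min J_N\to0$. Then $(Q_N)_{N\geq1}$ is relatively compact in $(\Qn,\Wd)$, and the limit of every convergent subsequence minimizes $J$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:finite} and \eqref{eq:uniform}, $\sqrt J$ is a uniform limit of l.s.c.\ functions. Hence $J$ is l.s.c. By Lemma~\ref{lem:compact}, it has compact sublevel sets and attains its minimum. Taking infima in \eqref{eq:uniform} gives $|\sqrt{\min J_N}-\sqrt{\min J}|\leq C_1C_2r_N$, which proves \eqref{eq:values}. Using \eqref{eq:uniform} once more,
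\[
\sqrt{\min J}\leq\sqrt{J(Q_N)}\leq\sqrt{J_N(Q_N)}+C_1C_2r_N\longrightarrow\sqrt{\min J}.
\]
So $(Q_N)$ is a minimizing sequence for $J$ itself, and it stays in a compact sublevel set of $J$. If $Q_{N_k}\to Q^*$, then $J(Q^*)\leq\liminf_kJ(Q_{N_k})=\min J$.
\end{proof}

\begin{remark}
The $\Gamma$-convergence of $J_N$ to $J$ \citep[Proposition~5.2]{BCL} was not needed, but it follows at once. If $Q_N\to Q$ in $\Qn$, then \eqref{eq:uniform} gives $\liminf_N\sqrt{J_N(Q_N)}=\liminf_N\sqrt{J(Q_N)}\geq\sqrt{J(Q)}$. Constant sequences are recovery sequences, again by \eqref{eq:uniform}.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have derived the large sample theorem from one Gronwall estimate, one law of large numbers and the direct method. The uniform bound \eqref{eq:uniform} gives slightly more than the original statement. It bounds the error in the optimal value in terms of $r_N$, which does not depend on $f$, $\rho$, $\Theta$ or the cost. It also shows that the minimizers of $J_N$ are asymptotically optimal for $J$ along the whole sequence.

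Two features of the model \eqref{eq:model} are essential to the method. The control is shared by all samples, and the noise is additive. In particular, our argument does not cover the variant with multiplicative noise which \cite{BCL} mention in their Section~6, separately from their main theorem.

\appendix
\section{Appendix}
\renewcommand\theequation{A.\arabic{equation}}
\setcounter{equation}{0}

\cite{BCL} also describe the limit in \eqref{eq:J} as the law of the solution to an FPK equation with random data $(\theta,I_*)$. Applied with $I=I_*(\zeta)$, the next result confirms that this solution is our flow $\mu_*$. Nothing in Sections~\ref{sec:finite}--\ref{sec:main} depends on it.

\begin{proposition}
Let $\theta\in\Cs_\Theta$ and $I\in\Pt(E)$. Then $\Psi(\theta,\Pi(I))$ is the only $\mu\in\Ms$ such that, for all $\varphi\in C_c^\infty([0,T]\times E)$ and $t\in[0,T]$,
\begin{align}\label{eq:fpk}
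\lc\mu(t),\varphi(t)\rc=\lc I,\varphi(0)\rc+\int_0^t\Big\lc\mu(s),\partial_s\varphi+f(s,\theta(s),x,\eta(s))^{\top}\nabla_x\varphi+\tfrac12{\rm tr}\big[\varepsilon\varepsilon^{\top}\nabla^2_{xx}\varphi\big]\Big\rc ds,
\end{align}
where $\eta(s):=\lc\mu(s),\rho(x)\rc$.
\end{proposition}

\begin{proof}
Let $\mu:=\Psi(\theta,\Pi(I))$, and let $(e,w)$ have law $I\otimes\gamma$. The process $X:=X^{\theta,\Pi(I)}(\cdot,U(e,w))$ solves
\begin{align}\label{eq:sde}
X(t)=x+\int_0^tf(s,\theta(s),X(s),\eta(s))ds+\varepsilon w(t).
\end{align}
Since $\theta$ and $\eta$ are deterministic, this is a Lipschitz SDE and $X$ is its strong solution. It\^o's formula for $\varphi(t,\varepsilon,y,X(t))$ gives \eqref{eq:fpk}.

Conversely, let $\mu\in\Ms$ solve \eqref{eq:fpk}, and freeze its $\eta$. We use the superposition principle \citep[Theorem~2.5]{Trevisan}. It states that a weakly continuous probability solution $\mu$ of a linear Fokker-Planck equation on a Euclidean space is the marginal flow of a solution to the associated martingale problem, provided that the drift and the covariance are Borel and $\mu(t)dt$-integrable. Here both are bounded by a multiple of $1+|e|^2$, so the principle applies.

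Solutions of martingale problems are laws of weak solutions \citep[Proposition~5.4.6]{KS}. Hence $\mu(t)$ is the law of $(\varepsilon,y,X(t))$, where $X$ solves \eqref{eq:sde} and $(e,w)$ has law $I\otimes\gamma$. For fixed $\eta$, solving \eqref{eq:sde} path by path gives $X=G(U(e,w))$ with a Lipschitz map $G:S\to\Cs_d$. Since $\Ex[\rho(X(s))]=\eta(s)$, the map $G$ solves \eqref{eq:ode} with $\pi=\Pi(I)$. Uniqueness in Lemma~\ref{lem:stability} yields $\mu=\Psi(\theta,\Pi(I))$.
\end{proof}

\end{document}
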